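# The Price of a Pairwise Unbiased Gradient in Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise Differentiable Gradient Descent (PDGD) is *pairwise unbiased*: its expected update gives every document pair the sign of the user's preference. We prove limits on how far this guarantee can be strengthened.

We consider estimators that compute an update from the current scores and a single impression, in which a Plackett-Luce model displays $K\ge2$ of $n>K$ documents. Users follow the assumptions made for PDGD, which let a click depend on the next document in the list. Suppose that, for all these users, an estimator is pairwise unbiased and its expectation is the gradient of some objective. Then its variance relative to its squared signal is $\Omega(e^B)$ when scores may differ by $B$. For fixed $n$ and $K$ this is tight, while either property alone is available at constant variance.

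We then show that every pairwise unbiased estimator of bounded variance can be steered. For linear models with score offsets and small learning rates, an arbitrarily small share of i.i.d. queries, using additional features, can drive the weights along any prescribed smooth closed curve. From suitable initial weights, the online precision of PDGD can follow any continuous curve over a finite horizon, even with noise-free clicks and perfectly rankable data.

## 1 Introduction

Ranking systems increasingly learn from the clicks of their users. In Online Learning to Rank (OLTR) the system chooses a result list, observes the clicks on it, and updates its model before the next query arrives. Clicks depend on position and on the surrounding results, so the update has to correct for these effects.

Oosterhuis and de Rijke [13] gave an influential correction in PDGD. It reweighs inferred document preferences with bounded weights, needs no estimate of the user model, and applies to any differentiable ranker. They proved that its expected update is a sum over document pairs in which every pair has the correct sign.

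In stochastic optimization, unbiasedness usually means that the expected update is the gradient of an objective. This is the property behind the standard convergence arguments. It is natural to ask for both properties, and the conclusion of [13] suggests exploring other weights for the pairs. We identify two obstacles:

1. Under the user assumptions of [13], when some documents are left undisplayed, no single-impression estimator has both properties at bounded variance. The objective may be arbitrary and may depend on the user.
2. Keeping pairwise unbiasedness and bounded variance lets an arbitrarily rare group of queries take control of learning.

We address three research questions:

- **RQ1** How much variance does a pairwise unbiased gradient require?
- **RQ2** Does pairwise unbiasedness limit the influence of rare queries?
- **RQ3** Which learning curves are possible for PDGD under noise-free clicks?

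## 2 Related Work

### 2.1 Online learning to rank

Dueling Bandit Gradient Descent [19] learns by comparing sampled rankers. PDGD [13] learns from document pairs instead and performs better in simulations, although a later study notes that it lacks a regret guarantee [14]. TopRank [9] and PairRank [7] have regret bounds, and the PairRank paper describes the convergence of PDGD as unknown. Both methods keep confidence statistics across impressions, so they lie outside the class that we study.

Policy gradients for Plackett-Luce rankers [15, 18] are gradients by construction. Our lower bound implies that single-impression versions with bounded variance cannot be pairwise unbiased for all the users allowed in [13].

### 2.2 Limits of unbiased estimation

Counterfactual methods correct clicks with inverse propensities [8]. The closest earlier impossibility result is by Oosterhuis [12]: averages of individually transformed clicks give unbiased relevance estimates only under affine click behavior. That result concerns the recovery of numerical relevance. Ours requires only correct signs, allows any function of the whole click vector, and determines the optimal growth rate of the variance.

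### 2.3 Gradients and beyond

Burges et al. [4] use symmetry of mixed derivatives to test whether a ranking update has an underlying loss. Nota and Thomas [11] use the same test to show that a common policy update is not a gradient. Smale [17] and Andrade et al. [2] embed arbitrary dynamics in models of competition and in matrix games. Shumailov et al. [16] manipulate training by reordering examples, whereas our queries are i.i.d. from a fixed distribution.

Several of our tools are borrowed. Our upper bound uses Borda scores, familiar from dueling bandits [6]. Lemma 2 adapts the duality argument of Cybenko [5] and the non-polynomial argument of Leshno et al. [10]. Our steering mechanism is inspired by flashing ratchets [1], and we handle sampling noise by the standard comparison with a differential equation [3].

What we add is a tight lower bound over a whole class of click estimators, and a steering theorem for its pairwise unbiased members of bounded variance. To our knowledge both are new.

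## 3 Method

Section 3.1 defines the estimators, Section 3.2 proves the lower bound, and Section 3.3 gives a matching estimator. Table 1 summarizes the notation.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $n$, $K$ | number of documents and display length, with $K\ge2$ |
| $s$, $e_k$ | score vector and unit vector of document $k$ |
| $R$, $c$ | displayed ranking and binary click vector |
| $k\succ l$ | the user prefers $k$ to $l$ |
| $u$, $g_p$ | estimator and its expectation under user $p$ |
| $\Omega_B$ | score vectors with $\max_k s_k-\min_k s_k\le B$ |
| $V$, $I$ | variance and signal on $\Omega_B$ |
| $\sigma$ | logistic function |

### 3.1 Single-impression estimators

A query has documents $1,\dots,n$ with scores $s\in\mathbb R^n$. The ranking $R$ consists of $\min(K,n)$ documents, drawn without replacement with probabilities proportional to $e^{s_k}$. We write $P_s$ for this distribution. Norms are Euclidean unless marked otherwise.

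An *estimator* is a function $u(s,R,c)\in\mathbb R^n$ that is continuous in $s$. A model with parameters $\theta$ is updated by $\eta\sum_k u_k\nabla_\theta s_k$. PDGD is the estimator

$$
u=\sum_{k>_c\,l}\frac{P_s(R^*)}{P_s(R)+P_s(R^*)}\,\sigma'(s_k-s_l)\,(e_k-e_l).\tag{1}
$$

Here $R^*$ is $R$ with $k$ and $l$ exchanged. The relation $k>_c l$ means that $k$ is clicked, while $l$ is unclicked and displayed no lower than one position after the last click.

Let $g_p(s)$ be the expectation of $u$ under a user $p$. In the following definitions, users range over the class specified in Section 3.2.

- The estimator is **pairwise unbiased** if, for every user and score vector, $g_p(s)=\sum_{k\succ l}\alpha_{kl}(e_k-e_l)$ with all $\alpha_{kl}>0$.
- The estimator is **a gradient** if, for every user, $g_p=\nabla U_p$ for some function $U_p$.

Theorem 1 of [13] states that PDGD is pairwise unbiased. We use two consequences of this property. If all documents are equally preferred, then $g_p=0$. If one document $d$ is preferred to all others, then $(g_p)_d>0$.

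We measure variance under the *coin user*, who has no preferences and clicks each position independently with probability $1/2$:

$$
V=\sup_{s\in\Omega_B}\mathbb E_{\rm coin}\|u\|^2 .
$$

For a pairwise unbiased estimator this is a variance, since the mean is zero. The choice of user matters only up to constants. Every user has second moment at most $2^K$ times that of the coin user. A user with click probabilities in $[a,1-a]$ has at least $(2a)^K$ times that second moment.

Since $u$ can be rescaled, we also need a measure of signal. Let $p^d$ be the user who always clicks $d$ and clicks other documents with probability $1/2$. Define

$$
I=\frac1n\sum_{d=1}^n\int_{-B}^0\big(g_{p^d}(te_d)\big)_d\,dt .
$$

This is the total upward push on a lone relevant document while it catches up with the others. The ratio $V/I^2$ is invariant under rescaling.

### 3.2 The variance of an unbiased gradient

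We first state the theorem, then the assumptions on users, and then give the proof.

**Theorem 1.** *Let $n>K\ge2$ and $B\ge1$, and consider all users satisfying Assumptions 1–5.*

*(a) Every estimator that is pairwise unbiased and a gradient on $\Omega_B$ satisfies*

$$
\frac{V}{I^2}\ \ge\ \frac{e^B}{16K^4}.
$$

*(b) There is an estimator with both properties for which $V/I^2\le32n^2e^B$.*

**Assumptions.** These are the assumptions of [13]. We take clicks to be independent given the ranking. Part (a) therefore also holds for any larger class of users.

*Assumption 1.* Position $i$ is clicked with probability $p_i(R_i\mid S_i)$, where the context is $S_i=\{R_1,\dots,R_{i-1},R_{i+1}\}$. At the last position, $R_{i+1}$ is omitted.

*Assumptions 2 and 3.* Preferences form a weak order. The probability $p_i(k\mid S)$ depends on $k$ and on the members of $S$ only through their preference levels.

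*Assumption 4.* If $k\succ l$ and $k,l\notin S$, then $p_i(k\mid S)>p_i(l\mid S)$.

*Assumption 5.* If $k\succ l$ and $k,l\notin S$, then $p_i(k\mid S\cup\{l\})>p_i(l\mid S\cup\{k\})$.

For Assumption 5 we follow the wording of [13], whose displayed formula exchanges the two contexts.

**Proof of Theorem 1(a).** We compare a user who clicks a relevant document more often with one who clicks its neighbors less often. Both require the document to rise. For a gradient, these two requirements nearly cancel.

*Step 1: linearizing the user.* For $x=(x_{kl})_{k\ne l}$ with entries in $[-\frac12,\frac12]$, set

$$
p_i(k\mid S)=\frac12+\frac1{|S|}\sum_{l\in S}x_{kl},
$$

and write $g_x$ for the expected update. Contexts are nonempty because $K\ge2$. The likelihood ratio of the clicks against the coin user is

$$
\prod_i\Big(1+(4c_i-2)\big(p_i(R_i\mid S_i)-\tfrac12\big)\Big).
$$

Thus $g_x$ is a polynomial in $x$, and $g_0=0$. Its derivative with respect to $x_{kl}$ at $x=0$ is

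$$
G_{kl}(s)=\mathbb E_{\rm coin}\Big[u\sum_i\frac{4c_i-2}{|S_i|}\,\mathbf 1\{R_i=k,\ l\in S_i\}\Big].
$$

The inner sum has absolute value at most $2$, and vanishes unless both documents are displayed. By Cauchy–Schwarz,

$$
\|G_{kl}(s)\|\le2\sqrt{V\,P_s(k,l\in R)}.\tag{2}
$$

*Step 2: using unbiasedness.* Fix $d$. Set $x_{dl}=a>0$ for all $l$, set $x_{kd}=-b\le0$ for all $k$, and set the remaining entries to zero. This user satisfies the assumptions, with $d$ preferred and all other documents tied. Hence $(g_x)_d>0$. Letting $a\to0$ and then differentiating at $b=0$ gives

$$
\sum_{k\ne d}\big(G_{kd}(s)\big)_d\le0.\tag{3}
$$

The choice $a=\frac12$, $b=0$ is the user $p^d$. At most one factor of the likelihood ratio then differs from $1$, so the linearization is exact:

$$
g_{p^d}=\frac12\sum_{l\ne d}G_{dl}.\tag{4}
$$

Define

$$
J_{kl}=\int_{-B}^0\big(G_{kl}(te_k)\big)_k\,dt,\qquad
J'_{kl}=\int_{-B}^0\big(G_{kl}(te_l)\big)_l\,dt.
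$$

Equation 4 gives $\sum_{k\ne l}J_{kl}=2nI$, and Equation 3 gives $\sum_{k\ne l}J'_{kl}\le0$. Therefore

$$
2nI\le\sum_{k\ne l}(J_{kl}-J'_{kl}).\tag{5}
$$

*Step 3: using the gradient property.* Choose distinct $a_1,\dots,a_n\in(-\frac12,\frac12)$. Every $x$ sufficiently close to $x_{kl}=a_k$ satisfies the assumptions, with a strict preference order. The integral of $g_x$ around a fixed closed polygon in $\Omega_B$ is a polynomial in $x$ that vanishes on this open set. It therefore vanishes identically, and so does the integral of each $G_{kl}$.

Apply this to the square with corners $0$, $-Be_k$, $-Be_k-Be_l$ and $-Be_l$:

$$
J_{kl}-J'_{kl}=\int_{-B}^0\big(G_{kl}(te_k-Be_l)\big)_k\,dt-\int_{-B}^0\big(G_{kl}(te_l-Be_k)\big)_l\,dt.\tag{6}
$$

*Step 4: bounding the far sides of the square.* In both integrals, $k$ and $l$ have sampling weights $e^t$ and $e^{-B}$ in some order, and all other documents have weight $1$. There are $K(K-1)$ ways to assign display positions to $k$ and $l$. For each assignment, at least $n-K$ documents of weight $1$ remain when either of the two is drawn. Hence

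$$
P_s(k,l\in R)\le\frac{K^2}{(n-K)^2}\,e^{t-B}.
$$

Equations 2 and 6 now give $J_{kl}-J'_{kl}\le8K\sqrt V e^{-B/2}/(n-K)$. Substituting in Equation 5 and using $n-1\le K(n-K)$, we obtain

$$
0<I\le4K^2\sqrt V\,e^{-B/2}.\qquad\square
$$

We say that an estimator has *bounded variance* if, for each $n$, $V$ stays bounded as $B\to\infty$. Under pairwise unbiasedness, $I$ is positive and increases with $B$. This gives the following consequence.

**Corollary 1.** *If an estimator is pairwise unbiased and has bounded variance, then for every $n>K\ge2$ there is a user satisfying Assumptions 1–5 for whom $g_p$ is not a gradient.*

In particular, no bounded continuous reweighing of the pairs in Equation 1 has both properties.

### 3.3 A matching estimator

**Proof of Theorem 1(b).** Let $\pi=\operatorname{softmax}(s)$ and define

$$
u=\frac{c_1\,(e_{R_1}-\pi)}{(n-1)\,P_s(R_2\mid R_1)},\qquad
\beta_k=\frac1{n-1}\sum_{l\ne k}p_1(k\mid\{l\}).
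$$

Taking expectations gives

$$
g_p=\nabla\sum_k\pi_k\beta_k=\sum_{k<l}\pi_k\pi_l(\beta_k-\beta_l)(e_k-e_l).
$$

Furthermore,

$$
(n-1)(\beta_k-\beta_l)=p_1(k\mid\{l\})-p_1(l\mid\{k\})+\sum_{m\ne k,l}\big(p_1(k\mid\{m\})-p_1(l\mid\{m\})\big).
$$

By Assumptions 2–5, this is positive if $k\succ l$ and zero if the documents tie. The estimator thus has both properties.

On $\Omega_B$ we have $P_s(R_2=l\mid R_1=k)\ge e^{-B}/(n-1)$. Since $\|e_k-\pi\|^2\le2$, it follows that $V\le2e^B$. For the user $p^d$ the objective is $(1+\pi_d)/2$. With $B\ge1$ and $n\ge3$, this gives

$$
I=\frac12\Big(\frac1n-\frac{e^{-B}}{n-1+e^{-B}}\Big)\ge\frac1{4n}.\qquad\square
$$

Either property alone is cheap. PDGD is bounded and pairwise unbiased. The policy gradient $c_1\nabla_s\log P_s(R_1,R_2)$ is bounded, is a gradient, and has the signal just computed. The dependence on the next document also matters: if the first click ignores $R_2$, then the bounded estimator $c_1(e_{R_1}-\pi)$ has both properties.

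This answers **RQ1**. Under Assumptions 1–5 and for fixed $n>K\ge2$, the optimal ratio $V/I^2$ is $\Theta(e^B)$.

## 4 Construction

We now turn to estimators that keep pairwise unbiasedness and bounded variance.

### 4.1 Workloads

A *workload* is a finite set of queries. Query $q$ has a probability $m_q$, a user $p_q$ satisfying Assumptions 1–5, and scores $X_q\theta+b_q$. The rows of $X_q$ are feature vectors and $b_q$ is a fixed offset. Queries arrive i.i.d., and the update is $\theta_{t+1}=\theta_t+\eta_tX_q^\top u$. We call

$$
F(\theta)=\sum_qm_q\,X_q^\top g_{p_q}(X_q\theta+b_q)\tag{7}
$$

the *force* of the queries.

Suppose that $F$ were the gradient of an average of per-query objectives with values in $[0,1]$. Along $\dot\theta=F(\theta)$, queries of total probability $\varepsilon$ could then lower the average objective on the others by at most $\varepsilon/(1-\varepsilon)$. Pairwise unbiasedness gives no such protection.

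**Theorem 2.** *Let $K\ge2$, and let an estimator be pairwise unbiased with bounded variance for every $n\ge2$. Take any workload with $N$ features, any continuously differentiable $2\pi$-periodic curve $\Gamma:\mathbb R\to\mathbb R^N$, and any $\varepsilon\in(0,1)$.*

*One can mix in finitely many queries of total probability $\varepsilon$, each with at most $K+1$ documents, and add $N+4$ features that vanish on the original queries, so that the following holds for suitable initial values of the new weights and some $\nu,\bar\eta>0$.*

*Start the original weights at $\theta_0=\Gamma(0)$, and use any deterministic learning rates $\eta_t\ge0$ with $\sum_t\eta_t^2\le\bar\eta$. With probability at least $1-\varepsilon$ there are phases $\vartheta_t$, with $\vartheta_0=0$, such that for all $t$,*

$$
\|\theta_t-\Gamma(\vartheta_t)\|_\infty\le\varepsilon,\qquad
(1-\varepsilon)\nu\eta_t\le\vartheta_{t+1}-\vartheta_t\le(1+\varepsilon)\nu\eta_t.
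$$

With $\eta_t=\eta/(t+1)$ and small $\eta$, the weights go around the curve forever. A sufficiently small constant rate gives any prescribed finite number of circuits.

### 4.2 Available forces

The construction uses two users. The first has two documents and prefers document 1. For this user, put $\varphi(x)=(g_p(x,0))_1$. The second is a user from Corollary 1 with $n=K+1$.

**Lemma 1.** *The function $\varphi$ is continuous, and $0<\varphi(x)\le Ce^{-|x|/2}$ for some $C$.*

**Proof.** Continuity and positivity follow from the definitions. Fix $x$. Let $p'$ be the user without preferences whose click probability at each position equals that of $p$ on the more likely ranking. Then $g_{p'}=0$. The two users differ only on the other ranking, which has probability at most $e^{-|x|}$. Applying Cauchy–Schwarz to $g_p-g_{p'}$ gives the bound. $\square$

**Lemma 2.** *Allow arbitrary nonnegative masses $m_q$ in Equation 7. On any compact set, the forces built from these two users approximate every continuous vector field uniformly.*

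**Proof.** By continuous extension it suffices to treat a closed ball. The closure $\mathcal C$ of the set of forces is a convex cone. If it is not the whole space, the Hahn–Banach theorem gives a nonzero vector measure $\mu$ on the ball with $\int F\cdot d\mu\ge0$ for all $F\in\mathcal C$. We show that $\mu=0$.

*Gradients.* A two-document query with scores $(L(z\cdot\theta-t),0)$ has force $L\varphi(L(z\cdot\theta-t))z$ per unit mass. Integrate over $t$ against a continuous, compactly supported $f\ge0$, and let $L\to\infty$. Lemma 1 shows that $f(z\cdot\theta)z\in\mathcal C$. Replacing $z$ by $-z$ removes the sign restriction on $f$. Powers of linear forms span the polynomials, so $\mu$ annihilates the gradient of every polynomial.

*A planar field.* The second user's field has nonzero integral around some triangle, since otherwise it would be a gradient. Pull it back to the plane of that triangle, and convolve with a narrow smooth probability density. This gives a bounded smooth field $\gamma$ on $\mathbb R^2$ whose curl $\omega$ is not identically zero. For every two-row matrix $X$ and every $b$,

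$$
X^\top\gamma(X\theta+b)\in\mathcal C.
$$

The curl is not a polynomial. Integration by parts gives $\int\omega(y)\chi(y/r)\,dy=O(r)$ for every smooth compactly supported $\chi$, whereas a nonzero polynomial of degree $j$ would give order $r^{j+2}$ for some $\chi$. Consequently, for every $j\ge0$ there is a point $b$ at which the degree-$j$ Taylor term $\omega_{j,b}$ is nonzero.

For such a point, the polynomials $\omega_{j,b}\circ A$, with $A$ an invertible $2\times2$ matrix, span all homogeneous polynomials of degree $j$. Indeed, their span is closed, so it includes the polynomials obtained from rank-one $A$. These include a nonzero multiple of the $j$th power of every linear form.

*Low degrees.* Fix $X$. For a planar field $\psi$, put $\mathcal T(\psi)=\int X^\top\psi(X\theta)\cdot d\mu$. On polynomial fields, $\mathcal T$ depends only on the curl, so $\mathcal T(\psi)=\mathcal L(\operatorname{curl}\psi)$ for a linear functional $\mathcal L$. For every $m$, Taylor expansion as $\delta\downarrow0$ gives

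$$
0\le\mathcal T\big(A^\top\gamma(\delta A\,\cdot+b)\big)
=\det A\sum_{j=0}^m\delta^{j+1}\mathcal L(\omega_{j,b}\circ A)+O(\delta^{m+2}).\tag{8}
$$

Both signs of $\det A$ are available, so $\mathcal L$ vanishes on constants. The next term changes sign when $A$ is replaced by $-A$, so $\mathcal L$ vanishes on linear forms. Hence $\mathcal T$ annihilates polynomial fields of degree at most two.

*All degrees.* Take $\chi\ge0$ as above, equal to $1$ near the origin, and put $\psi_r(y)=\int\gamma(x)\chi((x-y)/r)\,dx$. Its third derivatives are $O(1/r)$. Subtracting its quadratic Taylor polynomial shows that

$$
\int\mathcal T(\gamma(\cdot+b))\,\chi(b/r)\,db=\mathcal T(\psi_r)\longrightarrow0.
$$

The function $b\mapsto\mathcal T(\gamma(\cdot+b))$ is continuous and nonnegative, so it is zero. This holds for every $X$, including $\delta AX$. Thus the expression in Equation 8 vanishes identically, and all its coefficients vanish. By the spanning property, $\mathcal L=0$.

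Finally, let $X$ have rows $z,z'$ and take $\psi(y)=(0,y_1^j)$. We find that $\mu$ annihilates $(z\cdot\theta)^jz'$. These fields span all polynomial fields, so $\mu=0$. $\square$

### 4.3 Steering with rare queries

Lemma 2 gives no control over total mass. Scaling the mass down to $\varepsilon$ also scales down the force, and the original queries may then overwhelm it.

We overcome this with three groups of queries. A weak *guide* moves auxiliary weights $v$ along the curve. Narrow *pins* hold $\theta$ in place against the original queries. A stiff *spring* is switched on briefly at regular intervals and pulls $\theta$ over the pins towards $v$. The pins and the spring need to be strong only over short distances, so they need little mass.

**Proof of Theorem 2.** The new coordinates are $v\in\mathbb R^N$ and two clocks $\xi,\zeta\in\mathbb R^2$. They start at $v=\Gamma(0)$ and $\xi=\zeta=(1,0)$. We may give any new coordinate a *rate* $\lambda>0$ that multiplies its updates. To do so, scale its feature by $\sqrt\lambda$ and let the coordinate be $\sqrt\lambda$ times the actual weight.

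Let $W(x)=(1-\|x\|^2)x+(-x_2,x_1)$, and let $\mathbb A$ be the annulus $\frac12\le\|x\|\le\frac32$. In polar coordinates one sees the following *clock property*. If $x(0)=(1,0)$ and $\|\dot x-W(x)\|\le2\delta\le\frac14$, then $x$ stays in the interior of $\mathbb A$, and its angular speed is within $4\delta$ of $1$.

Let $M$ bound every coordinate of the force $F$ of the original queries, after their probabilities are multiplied by $1-\varepsilon$. Set

$$
\delta=\frac{\varepsilon}{8(1+\max\|\Gamma'\|)},\qquad D=2+\max\|\Gamma\|,
$$

$$
\bar Q=1+\frac{(M+3)\sup\varphi}{\varphi(0)},\qquad\Lambda=M+\bar Q+3.
$$

*Step 1: the guide.* Write $\vartheta$ for the angle of $\xi$. On $(v,\xi)\in[-D,D]^N\times\mathbb A$, use Lemma 2 to approximate

$$
\big(\Gamma'(\vartheta)+\Gamma(\vartheta)-v,\ W(\xi)\big)
$$

within $\delta$. Multiply the masses by $\kappa\in(0,1]$ so that they total at most $\varepsilon/3$.

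*Step 2: the spring.* Put $\Delta=\kappa\delta/(90\sqrt N\Lambda)$. Let $a(\zeta)\in[0,1]$ be a continuous function of the angle of $\zeta$. Modulo $2\pi$, it equals $1$ on $[-\Delta,0]$ and $0$ outside $[-2\Delta,\Delta]$. On $(y,\zeta)\in[-5,5]^N\times\mathbb A$, approximate

$$
\big(-\Lambda a(\zeta)y,\ W(\zeta)\big)
$$

within $\kappa\delta$. Now substitute $y=(\theta-v)/h$ and multiply the masses by $h$. Choose $0<h\le\Delta/5$ so that they total at most $\varepsilon/3$.

By the chain rule, the resulting force on $\theta$ is within $\kappa\delta$ of $-\Lambda ay$, and the force on $v$ is its negative. Give $\zeta$ the rate $1/h$.

*Step 3: the pins.* For each coordinate $i$ and each grid point $jh\in[-D,D]$, add a two-document query with scores $((-1)^jL(\theta_i-jh),0)$ and mass $(M+3)/(L\varphi(0))$. Their force on $\theta_i$ is

$$
Q(\theta_i)=\frac{M+3}{\varphi(0)}\sum_j(-1)^j\varphi\big((-1)^jL(\theta_i-jh)\big).
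$$

Choose $L$ so large that the total mass is at most $\varepsilon/3$, and that all terms except the one for a nearest grid point together contribute at most $1$. Lemma 1 makes this possible. Then $|Q|\le\bar Q$ everywhere, $Q\ge M+2$ at even grid points, and $Q\le-(M+2)$ at odd ones.

A query with zero features takes up the rest of the probability $\varepsilon$.

*Step 4: the equations.* Give $v$ and $\xi$ the rate $\lambda$, and put $\nu=\lambda\kappa$. Let $x=(\theta,v,\xi,\zeta)$, and let $H(x)$ be the expected update, including the rates. Let $\mathcal R$ be the compact region where $\theta,v\in[-D,D]^N$, $\|y\|_\infty\le5$ and $\xi,\zeta\in\mathbb A$.

For each $\lambda$ there is a tolerance $\tau>0$ such that, in $\mathcal R$, every Lipschitz path with $\|\dot x-H(x)\|\le\tau$ satisfies

$$
\begin{aligned}
\dot\theta_i&=F_i(\theta)+Q(\theta_i)-\Lambda ay_i+[1],\\
\dot v&=\nu\big(\Gamma'(\vartheta)+\Gamma(\vartheta)-v+\Lambda ay/\kappa+[3\delta]\big),\\
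\dot\xi&=\nu\big(W(\xi)+[2\delta]\big),\qquad\dot\zeta=W(\zeta)+[2\delta].
\end{aligned}\tag{9}
$$

Here $[r]$ denotes a term of norm at most $r$. Fix $\lambda$ so small that $\nu\le1$ and Equation 9 implies $\|\dot v\|\le h/(4\pi)$. We follow such a path from the initial state until it first reaches the boundary of $\mathcal R$.

By the clock property, $|\dot\vartheta/\nu-1|\le4\delta\le\varepsilon$. Each revolution of $\zeta$ takes between $4\pi/3$ and $4\pi$ time units. During a revolution, $a>0$ for at most $6\Delta$ time units, and $a=1$ for at least the last $2\Delta/3$.

*Step 5: $v$ follows the curve.* Summing over the current and earlier revolutions gives

$$
\int_0^t\nu e^{-\nu(t-r)}a(\zeta(r))\,dr\le6\Delta\nu\Big(1+\frac1{1-e^{-\nu}}\Big)\le18\Delta.
$$

The difference $z=v-\Gamma(\vartheta)$ starts at zero and satisfies

$$
\dot z=\nu\big(-z+\Lambda ay/\kappa+[\,3\delta+4\delta\max\|\Gamma'\|\,]\big).
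$$

Variation of constants yields

$$
\|z\|\le3\delta+4\delta\max\|\Gamma'\|+\frac{5\sqrt N\Lambda}{\kappa}\,18\Delta=\frac\varepsilon2.
$$

*Step 6: $\theta$ follows $v$.* Suppose that $\|y\|_\infty\le1$ at the start of a revolution, as it is initially. Let $v^0$ be the value of $v$ at that moment. During the revolution, $v_i$ stays within $h$ of $v_i^0$.

There is an odd grid point in $(v_i^0+h,v_i^0+3h]$, and by Step 5 it lies in $[-D,D]$. At that point $y_i\ge0$, so the right-hand side for $\dot\theta_i$ is at most $M-(M+2)+1=-1$. Thus $\theta_i$ cannot cross it. In the same way, $\theta_i$ cannot cross an even grid point in $[v_i^0-3h,v_i^0-h)$. Hence $|y_i|\le4$ throughout the revolution.

In the final part of the revolution, $a=1$. Whenever $|y_i|\ge1$, we then have

$$
h\,\frac{d|y_i|}{dt}\le M+\bar Q-\Lambda+2=-1.
$$

This part lasts at least $2\Delta/3\ge3h$, so it ends with $\|y\|_\infty\le1$. By induction, $\|y\|_\infty\le4$ throughout.

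These estimates keep the path in the interior of $\mathcal R$. They therefore hold for all time, and

$$
\|\theta-\Gamma(\vartheta)\|_\infty\le\varepsilon/2+4h\le3\varepsilon/4.\tag{10}
$$

*Step 7: sampling noise.* The algorithm satisfies $x_t=x_0+\sum_{r<t}\eta_rH(x_r)+Z_t$, where $Z_t$ is a martingale. Bounded variance implies that $H$ is bounded and that $\mathbb E\|Z_t\|^2\le C\bar\eta$, with $C$ depending only on the construction. By Doob's inequality, $\sup_t\|Z_t\|\le\sqrt{C\bar\eta/\varepsilon}$ with probability at least $1-\varepsilon$.

Place the points $x_t-Z_t$ at the times $\sum_{r<t}\eta_r$ and interpolate linearly. During step $t$, this path has derivative $H(x_t)$. On the event above, its distance from $x_t$ is at most $\sqrt{C\bar\eta/\varepsilon}+\sqrt{\bar\eta}\sup\|H\|$.

The field $H$ is uniformly continuous near $\mathcal R$. For small $\bar\eta$ the path therefore meets the tolerance $\tau$, and $\sup_t\|Z_t\|\le\varepsilon/4$. Equation 10 and the bound on $\dot\vartheta$ give the theorem. $\square$

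The answer to **RQ2** is therefore negative for every estimator covered by Theorem 2.

## 5 Results and Analysis

The user supplied by Corollary 1 may depend on context. For PDGD this is unnecessary. In this section the user is *noise-free*, clicking exactly the displayed relevant documents.

### 5.1 The expected update of PDGD

**Lemma 3.** *For every $K\ge2$, the expected update of PDGD is not a gradient for a noise-free user with one relevant and two irrelevant documents.*

**Proof.** Number the documents $0,1,2$, with $0$ relevant. Let their sampling weights be $1,x,y$, and put $Z=1+x+y$.

For $K=2$, the preference of $0$ over $1$ is inferred from the rankings $(0,1)$ and $(1,0)$. For $K\ge3$, it is inferred from the rankings that begin this way, and also from $(2,0,1)$, $(2,1,0)$ and $(1,2,0)$. By Equation 1, the expected weight of this pair is

$$
\alpha(x,y)=\frac{x^2}{(1+x)^2Z}\left(\frac2{Z+y}+\mathbf 1_{K\ge3}\Big(\frac{2y}{(1+x)^2}+\frac y{1+y+xy+x^2}\Big)\right).
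$$

The expected updates of documents $1$ and $2$ are $-\alpha(x,y)$ and $-\alpha(y,x)$. Write $\alpha_2$ for the derivative in the second argument. A gradient would require $y\,\alpha_2(x,y)=x\,\alpha_2(y,x)$.

Set $x=1$ and let $y\to0$. The right side is $O(y^2)$. The left side has order $y$, because $\alpha_2(1,0)$ equals $-3/16$ for $K=2$ and $-1/16$ for $K\ge3$. $\square$

### 5.2 Online performance

The *online precision* of a model is the probability, over queries and sampled rankings, that the first displayed document is relevant.

**Theorem 3.** *Let $K\ge2$, let $f:[0,1]\to[0,1]$ be continuous, and let $\varepsilon\in(0,1)$. There are a workload, initial weights and a horizon $T$ with these properties:*

1. *The model is linear, with eight features in $[-1,1]$ and no offsets.*
2. *Every query has at most three documents, exactly one of which is relevant, and clicks are noise-free.*
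3. *Some weight vector gives the relevant document the strictly highest score on every query.*
4. *With probability at least $1-\varepsilon$, PDGD with learning rate $0.1$ has online precision within $\varepsilon$ of $f(t/T)$ at every step $t\le T$.*

**Proof.** Start from one query whose relevant document has score $\theta$ and whose other document has score $0$. Its online precision is $\sigma(\theta)$. Choose a smooth $2\pi$-periodic $\Gamma$ with $|\sigma(\Gamma(\pi r))-f(r)|\le\varepsilon/2$ for $r\in[0,1]$.

Apply the construction of Theorem 2 with a small accuracy parameter $\varepsilon'$. For its two users, take the noise-free two-document user, for whom $\varphi=2(\sigma')^2$, and the user of Lemma 3. This gives six features.

Run $T$ steps at the rate $\eta=\pi/(\nu T)$. For large $T$ we have $T\eta^2\le\bar\eta$, and on the event of Theorem 2 we have $|\vartheta_t-\pi t/T|\le\pi\varepsilon'$. The added queries change the online precision by at most $\varepsilon'$. For small $\varepsilon'$, the total error is therefore at most $3\varepsilon/4$.

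Next, replace the offsets by a seventh feature, equal to $\lambda_0$ times the offset, with initial weight $1/\lambda_0$. Add an eighth feature, equal to $\lambda_0$ on relevant documents and $0$ elsewhere, with initial weight $0$. The eighth feature gives property 3.

The updates of PDGD are bounded. The contributions of these two features to the scores thus change by $O(\lambda_0^2T\eta)=O(\lambda_0^2/\nu)$ during the run. For small $\lambda_0$ and large $T$, this perturbation and the sampling noise together fit within the tolerance $\tau$. Steps 4–7 still apply, and the error in precision is at most $\varepsilon$.

Finally, multiply all features by $\sqrt{10\eta}$ and divide the initial weights by the same number. The learning rate $0.1$ now produces the same sequence of scores. For large $T$, all features lie in $[-1,1]$. $\square$

For example, the online precision can alternate between more than $0.99$ and less than $0.01$ any prescribed number of times, while the users and the query distribution stay fixed. The proof also applies to the expected dynamics $\dot\theta=F(\theta)$, so the effect is not caused by sampling noise.

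### 5.3 The role of the third document

For the expected dynamics, three documents is the smallest number that permits this behavior.

**Proposition 1.** *Suppose that every query has one relevant and one irrelevant document, and that clicks are noise-free. Under the expected dynamics of PDGD with any differentiable model, if the online precision is at least $1-\varepsilon$ at some time, then it is at least $1-\sqrt{9\varepsilon/8}$ at all later times.*

**Proof.** Let $x$ be a query's score gap, and let $r=\sigma(-x)$ be its error probability. The derivative of $3r^2-2r^3$ with respect to $x$ is $-6\sigma'(x)^2=-3\varphi(x)$. Hence the average of $3r^2-2r^3$ over queries never increases. On $[0,1]$ we have $r^2\le3r^2-2r^3\le9r/8$. At any later time, therefore, $(\mathbb E r)^2\le\mathbb E r^2\le9\varepsilon/8$. $\square$

This answers **RQ3**. With two documents per query, nearly perfect performance persists under the expected dynamics. With three, every continuous learning curve can be approximated from suitable initial weights.

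## 6 Conclusion

We have determined how the cost of turning pairwise unbiasedness into a gradient grows with the spread $B$ of the scores. For single-impression estimators with Plackett-Luce exploration, fixed $n>K\ge2$, and the users of [13], the optimal ratio of variance to squared signal is $\Theta(e^B)$. Every pairwise unbiased estimator with bounded variance can instead be steered by an arbitrarily small share of the queries. A different bounded continuous reweighing that stays pairwise unbiased cannot remove this behavior.

Our constructions are worst cases. They use features of very different scales, plain stochastic updates and small effective steps, and we give no bound on the number of added queries. Theorem 3 also chooses the initial weights and covers a finite horizon. The results therefore do not conflict with the strong performance of PDGD on benchmark datasets.

Future work could determine the optimal dependence on $n$ and $K$ in Theorem 1, and whether the bound extends to estimators that combine several impressions. It would also be useful to identify conditions on real feature distributions under which PDGD converges.
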